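# The Limits of Invariance in Measuring Statistical Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which transformations of the data an independence test can ignore while still detecting every dependence. First, let arbitrary groups of Borel bijections act on two standard Borel spaces. If any invariant test is consistent, then there is an invariant Hilbert-Schmidt Independence Criterion (HSIC), with kernels built from the marginal samples, whose estimate converges at rate $m^{-1/2}$ uniformly over all distributions. Second, we determine which groups of homeomorphisms of $\mathbb R^d$ containing the isometries allow such a test. For $d=1$ they all do. For $d\ge2$ the group must consist of affine maps: a single non-affine homeomorphism, however irregular, leaves every invariant test powerless whenever the transformed variable has no atoms. Finally, no measure satisfying Rényi's invariance and Gaussian normalisation postulates can be estimated at any rate, even with constants that depend on the distribution.

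## 1 Introduction

Rényi [22] required a measure of dependence to be unchanged when either variable is relabelled by a bijection. Gretton, Bousquet, Smola and Schölkopf [12] gave up this requirement by fixing two kernels. In return they obtained HSIC, which for suitable kernels vanishes only at independence, and which can be estimated from $m$ observations at rate $m^{-1/2}$ whatever the distribution. The choice of kernels remained, and with it a sensitivity to the coordinates in which the data are recorded.

Much later work tries to remove this sensitivity. The normalised criterion of Fukumizu *et al.* [10] has a population value free of the kernels, but needs regularisation. Copula kernel measures [21] ignore increasing maps of each coordinate. Affinely invariant distance correlation [9] ignores linear mixing, under moment conditions. Chatterjee's coefficient [8] ignores all bijections of one variable.

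There are also negative results. Móri and Székely [19] showed that Rényi's invariance conflicts with weak continuity. Arbitrarily slow rates are known for particular functionals, such as the Bayes error and mutual information [1, 2], and no test is uniformly consistent against alternatives separated only in $L^2$ [3]. These results do not say how much invariance is compatible with detecting dependence, nor whether kernel methods can reach that limit.

We address both questions.

- **Kernel methods lose no invariance.** On standard Borel spaces, any invariance under transformations of the separate variables that a consistent test can have is shared by an HSIC with a uniform $m^{-1/2}$ bound (Theorems 1 and 2).
- **The limit is the affine group.** Among groups of homeomorphisms of $\mathbb R^d$, $d\ge2$, that contain the isometries, exactly the groups of affine maps allow a consistent invariant test (Theorem 4). Full affine invariance is attained at rate $\sqrt{d/m}$, with no moment condition and no tuning.
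- **Rényi's postulates force slow rates.** On distributions with densities and standard normal marginals, a relabelling-invariant functional that can be estimated at some rate takes only countably many values (Theorem 5).

The main step is a theorem about transformation groups. A group of homeomorphisms of $\mathbb R^d$, $d\geq 2$, containing the isometries either consists of affine maps or is $N$-transitive for every $N$ (Theorem 3). No differentiability or closedness is assumed. The closest results we know concern groups containing the rotations of the two-sphere [15], for which proper extensions of the Möbius group are known to be 4-transitive [16], and permutation groups containing the whole affine group over $\mathbb Q$ [14].

Section 2 introduces the kernels, and Section 3 gives the estimate and its deviation bound. Section 4 compares them with arbitrary invariant tests. Sections 5 and 6 treat Euclidean space and Rényi's postulates. The longer proofs are in the appendices.

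## 2 Anchored Kernels

### 2.1 Setting

Let $\mathcal X,\mathcal Y$ be standard Borel spaces, each with at least two points. We write $P$ for a law on $\mathcal X\times\mathcal Y$ and $\mu,\nu$ for its marginals. For kernels $k,l$ with feature maps $\phi,\psi$ into the unit balls of separable Hilbert spaces, the criterion of [12] is

$$
h(k,l):=\|C_{xy}\|_{\rm HS}^2,\qquad C_{xy}:=\mathbf E[\phi(x)\otimes\psi(y)]-\mathbf E\phi(x)\otimes\mathbf E\psi(y).
$$

It is bilinear in $(k,l)$, and Cauchy–Schwarz gives

$$
0\le h(k,l)\le \sup_x k(x,x)\,\sup_y l(y,y). \tag{1}
$$

A fixed kernel allows little invariance. For instance, an affine-invariant kernel on $\mathbb R^d$ is constant off the diagonal. We therefore let the kernel refer to further sample points, which we call anchors.

**Definition 1 (Anchored kernel).** *An anchored kernel on $\mathcal X$ consists of Borel maps $\Phi_n$, $n\geq 1$, from $\mathcal X\times\mathcal X^n$ to the unit ball of $\ell^2$, and weights $w_n$. The weights are either concentrated on one $n$, with $w_n=1$, or are $w_n=2^{-n}$. Its order is $\sum_n nw_n$. We put*

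$$
\kappa_n(x,x'|z):=\langle\Phi_n(x,z),\Phi_n(x',z)\rangle,\qquad k_\mu(x,x'):=\sum_n w_n\int\kappa_n(x,x'|z)\,d\mu^n(z).
$$

*It is invariant under a group $G$ of Borel bijections if $\kappa_n(gx,gx'|gz)=\kappa_n(x,x'|z)$ for all $g\in G$. It is characteristic if, for every $\mu$ and every nonzero $u\in L^\infty(\mu)$ with $\int u\,d\mu=0$,*

$$
\iint k_\mu(x,x')u(x)u(x')\,d\mu(x)\,d\mu(x')>0 .
$$

*We call $G$ admissible if it has an invariant characteristic anchored kernel.*

The kernel $k_\mu$ has feature map $\phi(x)=(\sqrt{w_n}\,\Phi_n(x,\cdot))_n$, with values in the unit ball of $\bigoplus_nL^2(\mu^n;\ell^2)$.

### 2.2 The Criterion

Given anchored kernels on both spaces, define $\mathrm{HSIC}(P):=h(k_\mu,l_\nu)$. If they are invariant under $G_x$ and $G_y$ respectively, then HSIC is invariant under $G_x\times G_y$, since $k_{g\mu}(gx,gx')=k_\mu(x,x')$.

**Lemma 1 (HSIC and independence).** *If both anchored kernels are characteristic, then $\mathrm{HSIC}(P)=0$ if and only if $P=\mu\otimes\nu$.*

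*Proof.* We use the argument of [11, 17]. Suppose $C_{xy}=0$. For any feature vector $b$, the bounded centred function $u(x)=\mathbf E[\langle b,\psi(y)-\mathbf E\psi\rangle\mid x]$ satisfies $\int u\phi\,d\mu=0$, so $u=0$. Hence for any Borel set $A$, the function $v(y)=P(x\in A\mid y)-\mu(A)$ satisfies $\int v\psi\,d\nu=0$, so $v=0$. The converse is immediate. ∎

## 3 Empirical Criterion and Deviation Bound

Let $\bar n$ be the larger of the two orders. Take $m\ge3\bar n$ independent observations, and form three disjoint parts of size $b=\lfloor m/3\rfloor$.

Cut the $x$-values of the first part into disjoint blocks as follows. If the weights are concentrated on $n$, use $s=\lfloor b/n\rfloor$ blocks of size $n$. Otherwise let $s=2^J$ be the largest power of two with $2s\le b$, and use $2^{J-n}$ blocks of size $n$ for each $1\le n\le J$; this takes fewer than $2s$ points. In both cases put

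$$
\hat k:=s^{-1}\sum_{\text{blocks }z}\kappa_{|z|}(\cdot,\cdot|z).
$$

Construct $\hat l$ in the same way from the $y$-values of the second part.

**Definition 2 (Empirical criterion).** *Let $K,L$ be the Gram matrices of $\hat k,\hat l$ on the third part, and let $H=I-b^{-1}\mathbf 1\mathbf 1^\top$. Set $T_m:=b^{-1}(\operatorname{tr}KHLH)^{1/2}$.*

If the anchored kernels are invariant, then $T_m$ is exactly invariant at every sample size.

**Theorem 1 (Deviation bound).** *For every $P$, every $m\ge3\bar n$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\bigl|T_m-\mathrm{HSIC}(P)^{1/2}\bigr|\le26\sqrt{\frac{\bar n\log(7/\delta)}m}.
$$

The proof is in Appendix A.1. Rejecting independence when $T_m$ exceeds this bound with $\delta=\alpha$ gives a test of level $\alpha$. For characteristic kernels, its Type II error decays exponentially in $m$ under every dependent law.

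## 4 Invariant Independence Tests

A *test* is a sequence of Borel functions $\Delta_m:(\mathcal X\times\mathcal Y)^m\to[0,1]$. It is *invariant* if its value is unchanged when one element of $G_x\times G_y$ is applied to all observations. It is *consistent* if $\mathbf E_P\Delta_m\to1$ for every dependent $P$, while $\limsup_m\mathbf E_P\Delta_m<1$ for every product law.

An *independence criterion* is a real functional $D\ge0$, defined on all laws, that vanishes exactly on product laws. It is *uniformly estimable* if some Borel estimators $\hat D_m$ satisfy $\sup_PP^m\{|\hat D_m-D(P)|>\epsilon\}\to0$ for every $\epsilon>0$. These estimators need not be invariant.

**Theorem 2 (HSIC attains every feasible invariance).** *For groups $G_x,G_y$ of Borel bijections of $\mathcal X,\mathcal Y$, the following are equivalent.*

1. *There is an invariant test such that each dependent $P$ satisfies $\mathbf E_P\Delta_m\ne\mathbf E_{\mu\otimes\nu}\Delta_m$ for some $m$.*
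2. *There is a consistent invariant test.*
3. *There is a uniformly estimable invariant independence criterion.*
4. *Both groups are admissible.*

*In that case there is an invariant HSIC which is an independence criterion and obeys Theorem 1 with $\bar n=2$.*

The proof is in Appendix A.2. Thus an invariance requirement either rules out uniform estimation altogether or permits the rate $m^{-1/2}$. The question can also be decided for each variable separately.

## 5 Invariance in Euclidean Space

We begin with two admissible groups.

**Lemma 2 (Monotone and affine kernels).**

1. *On $\mathbb R$, the kernel $\kappa_1(x,x'|z)=\operatorname{sign}(x-z)\operatorname{sign}(x'-z)$ is characteristic and invariant under all homeomorphisms.*
2. *On $\mathbb R^d$, take $d+1$ anchors $z$, and let $\Sigma_z^+$ be the pseudoinverse of $\sum_i(z_i-\bar z)(z_i-\bar z)^\top$. Put*
$$
\kappa_{d+1}(x,x'|z)=\exp\bigl(-(x-x')^\top\Sigma_z^+(x-x')\bigr)
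$$
*when $x,x'$ both lie in the affine hull of $z$, and zero otherwise. This kernel is characteristic and invariant under all invertible affine maps.*

The proof is in Appendix A.3. For continuous marginals, the first kernel gives a multiple of the Blum–Kiefer–Rosenblatt functional [4]. The use of $d+1$ observations as a coordinate frame comes from the transformation–retransformation method [7].

A group is *$N$-transitive* if it can carry any ordered $N$-tuple of distinct points to any other. Isometries include reflections throughout.

**Theorem 3 (Affine or highly transitive).** *Let $d\ge2$, and let $G$ be a group of homeomorphisms of $\mathbb R^d$ containing all isometries. Either every element of $G$ is affine, or $G$ is $N$-transitive for every $N$.*

Appendix B contains the proof. The classification follows.

**Theorem 4 (Admissible groups).** *Let $G$ be a group of homeomorphisms of $\mathbb R^d$ containing all isometries. If $d=1$, then $G$ is admissible. If $d\ge2$, then $G$ is admissible if and only if all its elements are affine. When $G$ is not admissible, every test invariant under $G$ in the first variable satisfies*

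$$
\mathbf E_P\Delta_m=\mathbf E_{\mu\otimes\nu}\Delta_m
$$

*for all $m$ and all $P$ whose first marginal has no atoms.*

*Proof.* Lemma 2 gives the positive statements. Otherwise Theorem 3 applies, and $\Delta_m$ depends only on $y_1,\dots,y_m$ whenever the $x_i$ are distinct. This gives the displayed identity. Likewise, an invariant $\kappa_n$ is constant on tuples of distinct points. So $k_\mu$ is almost everywhere constant for atomless $\mu$, and $G$ is not admissible. ∎

For example, no consistent test on $\mathbb R^2$ can ignore both the isometries and the map $(x_1,x_2)\mapsto(x_1^3,x_2)$. The invariance of radial kernels and that of copula methods cannot be combined.

## 6 Rényi's Postulates

Theorem 2 concerns uniform estimation. One might still hope for a rate whose constant depends on the distribution. For invariance under all bijections this also fails, even when the marginals are known.

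Let $\gamma$ be the standard normal law. A *relabelling* is a Borel bijection of $\mathbb R$ preserving $\gamma$.

**Theorem 5 (Slow rates).** *Let $\mathcal P$ be a class of laws on $\mathbb R^2$ with densities and with both marginals equal to $\gamma$, and let $D:\mathcal P\to\mathbb R$. Assume one of the following.*

1. *$\mathcal P$ and $D$ are invariant under relabellings of each variable, and $D$ takes uncountably many values.*
2. *$\mathcal P$ and $D$ are invariant under relabellings of the first variable, $\mathcal P$ contains the bivariate normal laws with correlation in $(0,1)$, and $D$ takes uncountably many values on these laws.*

*Then for all Borel estimators $\hat D_m$ and all positive $a_m\to0$, there is $P\in\mathcal P$ with*

$$
\limsup_{m\to\infty}P^m\{|\hat D_m-D(P)|>a_m\}=1 .
$$

The proof is in Appendix A.4. Applying the theorem to $\sqrt{a_m}$ excludes errors of order $a_m$ with constants depending on $P$.

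Two of Rényi's postulates are invariance under Borel bijections and the value $|\rho|$ at a normal law of correlation $\rho$. By Theorem 5, these two alone rule out any rate. Case 1 covers maximal correlation, mutual information and the population criterion of [10], each on the class where it is finite. Case 2 covers Chatterjee's coefficient. Some condition on the range is necessary: the indicator of dependence is invariant, and the test of Section 3 with $\alpha=m^{-2}$ almost surely recovers it for all large $m$.

We close with the limits of these results. Theorem 4 does not classify groups that contain discontinuous maps or omit some isometries. Theorem 2 preserves the invariance and consistency of a given test, but does not assert that it preserves its power at each sample size.

## A Proofs

### A.1 Proof of Theorem 1

Put $t=\log(7/\delta)$. Condition on $\hat k,\hat l$, with feature maps $\phi,\psi$. Then $T_m$ is the HS norm of the empirical cross-covariance operator. Its distance from $h(\hat k,\hat l)^{1/2}$ is at most the sum of the errors in the sample means of $\phi\otimes\psi$, $\phi$ and $\psi$. Each error has expectation at most $b^{-1/2}$. By McDiarmid's inequality, each exceeds $(1+\sqrt{2t})/\sqrt b$ with probability at most $e^{-t}$.

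For a sum $S$ of independent $[0,1]$-valued variables, Chernoff's bound and the inequality $a\log(a/a')-a+a'\ge(\sqrt a-\sqrt{a'})^2$ give

$$
\Pr\{|\sqrt S-\sqrt{\mathbf ES}|>\sqrt t\}\le2e^{-t}.
$$

Given $\hat l$, the variable $s\,h(\hat k,\hat l)$ is such a sum, by (1). Also $k_\mu-\mathbf E\hat k$ is a kernel with diagonal at most $1/s$. Hence, except with probability $2e^{-t}$,

$$
|h(\hat k,\hat l)^{1/2}-h(k_\mu,\hat l)^{1/2}|\le(1+\sqrt t)/\sqrt s .
$$

The same argument replaces $\hat l$ by $l_\nu$. The total failure probability is at most $7e^{-t}$. Finally, $b\ge m/5$, both values of $s$ are at least $m/(10\bar n)$, and $t\ge\log7$. Adding the errors gives the constant 26. ∎

### A.2 Proof of Theorem 2

Lemma 1 and Theorem 1 show that (4) implies (2) and (3). Clearly (2) implies (1).

**(3) implies (1).** Let $D'=\min(D,1)$, and let $B_m(P)$ be the expectation of $\hat D_m$ clipped to $[0,1]$. Then $B_m\to D'$ uniformly. Let $P_n$ be the empirical law of $n$ observations. The quantity $B_m(P_n)$ is a V-statistic, so it is Borel, and its expectation tends to $B_m(P)$ as $n\to\infty$. Thus $\Delta_n:=D'(P_n)$ is Borel and invariant, and $\mathbf E_P\Delta_n\to D'(P)$. The limit is positive at dependent laws and zero at product laws.

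**(1) implies (4).** Fix distinct $y_+,y_-\in\mathcal Y$. Consider all functions $f(x,z)$ obtained from some $\Delta_m$ by setting each $y_i$ to $y_+$ or $y_-$, and calling one $x$-argument $x$ and the others $z$. These functions are $G_x$-invariant, and there are countably many.

Assign to each $f$ its own index $n\geq1$, at least its number of anchors. Put $\Phi_n=f$, ignoring surplus anchors, and $\Phi_n=0$ at unused indices. With $w_n=2^{-n}$, this is an invariant anchored kernel of order 2.

Suppose it is not characteristic. Then some $\mu$ and some nonzero centred $u$ with $|u|\le1$ satisfy

$$
\int u(x)f(x,z)\,d\mu(x)=0\quad\text{for every } f \text{ and almost every } z. \tag{2}
$$

Let $\nu$ be uniform on $\{y_+,y_-\}$, and put $\epsilon(y_\pm)=\pm1$. The law $P$ with density $1+u(x)\epsilon(y)$ relative to $\mu\otimes\nu$ is dependent and has marginals $\mu,\nu$. Expand $\prod_i(1+u(x_i)\epsilon(y_i))$ and integrate against $\Delta_m$. Every nonconstant term vanishes by (2). So $\mathbf E_P\Delta_m=\mathbf E_{\mu\otimes\nu}\Delta_m$ for all $m$, a contradiction. The argument for $G_y$ is symmetric. ∎

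### A.3 Proof of Lemma 2

Homeomorphisms of $\mathbb R$ are monotone, so the first kernel is invariant. For centred $u$, let $F(z)=\int_{x\le z}u\,d\mu$. Then $\int u(x)\operatorname{sign}(x-z)\,d\mu=-F(z)-F(z-)$. If this vanishes $\mu$-almost everywhere, then $d(F^2)=(F(z)+F(z-))\,u\,d\mu=0$. Hence $F=0$ and $u=0$.

The second kernel has a Borel feature map: apply a Gaussian feature map to $(\Sigma_z^+)^{1/2}x$ and multiply by the indicator of the affine hull. For $w$ parallel to that hull,

$$
w^\top\Sigma_z^+w=\min\Bigl\{|a|^2:\sum_ia_i(z_i-\bar z)=w\Bigr\},
$$

which proves invariance. Let $A$ be the smallest affine subspace with $\mu(A)=1$. Each new anchor leaves a given proper affine subspace of $A$ with positive probability, so the anchors span $A$ with positive probability. On that event the kernel is a nondegenerate Gaussian kernel on $A$, whose quadratic form is positive on every nonzero finite signed measure. ∎

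### A.4 Proof of Theorem 5

Suppose the conclusion fails. Call a number $v$ a *$j$-limit* of a law $Q$ if

$$
Q^m\{|\hat D_m-v|\le a_m\}\ge1/j\quad\text{for all }m\ge j .
$$

For each $P\in\mathcal P$, the value $D(P)$ is then a $j$-limit of $P$ for some $j$. Any law has at most $j$ distinct $j$-limits, since the corresponding events are eventually disjoint.

Let $\mathcal M$ be the set of positivity-preserving operators $A$ on $L^2(\gamma)$ with $A1=A^*1=1$, under the weak operator topology. It is compact and metrisable. The operators induced by relabellings are dense in $\mathcal M$ [6]. They form a Polish group in this topology, and hence a $G_\delta$ subset.

Let $P\in\mathcal P$ have density $p$ relative to $\gamma\otimes\gamma$, and let $P_{A,B}$ have density $(A\otimes B)p$. For each event $E$, the probability $P_{A,B}^m(E)$ is continuous in $(A,B)$. For $p\in L^2$ this follows from weak continuity of tensor products of contractions. The general case follows by approximation, since these operators also contract $L^1$.

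**Case 1.** The set of $(A,B)$ for which $D(P)$ is a $j$-limit of $P_{A,B}$ is closed. As $j$ varies, these sets cover all pairs of relabellings. By Baire's theorem, one of them contains a nonempty open set $U$.

Let $E_n$ be conditional expectation on the partition of $\mathbb R$ into $n$ intervals of equal $\gamma$-mass, with $n$ a power of two. For $(A,B)\in U$ and large $n$, we have $(E_nA,E_nB)\in U$. The corresponding density is a step function with values $1+M_{ii'}$, where the matrix $M$ has zero row and column sums. Write $M=\sum_{i\le r}u_iv_i^\top$, with $(u_i)$ and $(v_i)$ each linearly independent in $\mathbf 1^\perp$.

Fix a small rational $\epsilon>0$. Choose linear maps $R,R'$ of $\mathbf 1^\perp$, close to the identity, such that all $Ru_i$ and $R'v_i$ are rational, and extend them by zero on constants. If they are close enough, then

$$
n^{-1}\mathbf 1\mathbf 1^\top+(1-\epsilon)R\quad\text{and}\quad n^{-1}\mathbf 1\mathbf 1^\top+(1-\epsilon)R'
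$$

are doubly stochastic matrices close to $I$. Composing them with $E_nA$ and $E_nB$ keeps us in $U$, and replaces $M$ by the rational matrix $(1-\epsilon)^2RMR'^\top$.

Thus every value of $D$ is a $j$-limit, for some $j$, of a law with a rational step density. There are only countably many such numbers, a contradiction.

**Case 2.** Apply the Baire argument with $B=I$ to each normal density $p_\rho$. Since $\mathcal M$ has a countable base, uncountably many $\rho$, with distinct values of $D$, share the same $j$ and the same nonempty open set $U\subset\mathcal M$.

The Ornstein–Uhlenbeck operators $O_t\in\mathcal M$ satisfy $(O_t\otimes I)p_\rho=p_{t\rho}$ and $O_t\to I$ as $t\uparrow1$. Fix $A\in U$. Choose $\rho_0<\dots<\rho_j$ from our uncountable set, so close together that $AO_{\rho_0/\rho_i}\in U$ for every $i$. The single law with density $(A\otimes I)p_{\rho_0}$ then has $j+1$ distinct $j$-limits, a contradiction. ∎

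## B Proof of Theorem 3

Assume that $G$ fails to be $N$-transitive for some $N$. We find a thin set of configurations that small motions in $G$ cannot leave. Its normal vectors constrain those motions so strongly that every conjugate of a rotation flow is generated by a polynomial vector field. Completeness then forces these fields to be affine.

### B.1 Barriers

A *path* is a jointly continuous family $(g_t)_{0\le t\le1}$ in $G$ with $g_0=\mathrm{id}$. The group acts on tuples coordinatewise.

A *barrier* is a closed set $S\subset(\mathbb R^d)^N$ with empty interior, together with a point $y^0\in S$ having distinct entries, with the following property. There are $\epsilon>0$ and a compact $K\subset\mathbb R^d$ such that $g_1y\in S$ whenever $y\in S$, $|y-y^0|<\epsilon$, and $(g_t)$ is a path with $\sup_t\sup_K|g_t-\mathrm{id}|<\epsilon$.

**Lemma 3.** *A barrier exists.*

*Proof.* The argument is of the kind used for invariance of domain in homogeneous spaces [18]. The space of distinct $N$-tuples is connected because $d\ge2$. An orbit with an interior point is open, so some orbit $O$ has empty interior. Choose a nonempty compact $X\subset O$ of the largest possible covering dimension $k$.

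We use integral Čech cohomology and Alexandroff's theorem [13, Chapter VIII]: the dimension of a finite-dimensional compact metric space $Z$ is the largest $j$ for which $H^j(Z,A)=H_c^j(Z\setminus A)$ is nonzero for some closed $A$. Choose a closed $A\subset X$ with $H^k(X,A)\ne0$.

Let $S$ consist of the points $x\notin A$ such that

$$
H^k(X,X\setminus U)\longrightarrow H^k(X,A) \tag{3}
$$

is nonzero for every open neighbourhood $U$ of $x$ disjoint from $A$. It suffices to check small $U$. The set $S$ lies in $X$ and is closed in the complement of $A$. Since $H_c^{k+1}$ vanishes on open subsets of $X$, Mayer–Vietoris shows that $H_c^k(X\setminus A)$ is generated by classes coming from the members of any open cover. Hence $S$ is nonempty.

Take $y^0\in S$ and $\epsilon$ with $\operatorname{dist}(y^0,A)>3\epsilon$. Let $(g_t)$ move each point of $X$ by less than $\epsilon$, and put $Z=\bigcup_tg_tX$ and $A'=\bigcup_tg_tA$. Then $Z$ is a compact subset of $O$, so $\dim Z\le k$.

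Suppose $y\in S$ and $|y-y^0|<\epsilon$. Every small open neighbourhood $U$ of $g_1y$ misses $A'$. Consider

$$
H^k(Z,Z\setminus U)\xrightarrow{\ g_t^*\ }H^k(X,X\setminus g_t^{-1}U)\longrightarrow H^k(X,A).
$$

The composite factors through $g_t^*:H^k(Z,A')\to H^k(X,A)$, so it does not depend on $t$. At $t=1$ the first arrow is onto, because $H_c^{k+1}((Z\setminus g_1X)\cap U)=0$. The second arrow is nonzero because $y\in S$. So the composite is also nonzero at $t=0$, and (3) is nonzero for $U$. Thus $g_1y\in S$.

Intersect $S$ with the closed ball of radius $2\epsilon$ about $y^0$. This gives a barrier, with $K$ the union of the coordinate projections of $X$ and with $\epsilon/\sqrt N$ in place of $\epsilon$. ∎

### B.2 Normals

Fix a barrier with $N$ as small as possible. Translations show that $N\ge2$. Number the entries so that $y_1^0$ is a vertex of their convex hull.

A *normal* is a pair $(y,c)$ with $|c|=1$ such that $y$ is a nearest point of $S$ to $y+\tau c$ for some $\tau>0$. Then

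$$
\langle c,y'-y\rangle\le|y'-y|^2/(2\tau)\qquad\text{for all }y'\in S. \tag{4}
$$

Let $\mathcal N$ be the compact set of limits of $c$ along sequences of normals with $y\to y^0$. The next lemma uses the Bony–Brezis invariance argument [5] and a criterion of Rockafellar [23]. We include the short proof.

**Lemma 4.**

1. *There are normals $(y,c)$ with $y$ arbitrarily close to $y^0$ and $c_1\ne0$.*
2. *There is $c^*\in\mathcal N$ such that $\langle c^*,z\rangle=0$ whenever $\langle c,z\rangle\le0$ for all $c\in\mathcal N$.*

*Proof.* Suppose $|z|\le r$, and $\langle c,z\rangle\le0$ for all normals based within $3r$ of $y^0$. We claim that $y+z\in S$ for every $y\in S$ within $r$ of $y^0$. Put $f(t)=\operatorname{dist}(y+tz,S)$ for $0\le t\le1$. Where $f(t)>0$, a nearest point supplies such a normal, so the upper right derivative of $f$ is at most zero. Since $f$ is continuous and $f(0)=0$, the claim follows.

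If (1) failed, the claim would let us move the first entry freely. On a product of small closed balls about $y^0$, the set $S$ would then equal $B\times S'$, with $B$ the first ball. The set $S'$ would be a barrier for $N-1$, after decreasing $\epsilon$ and enlarging $K$. This contradicts minimality.

If $0\notin\operatorname{conv}\mathcal N$, some $z$ has $\langle c,z\rangle<0$ on $\mathcal N$. The claim then applies to small positive multiples of all vectors near $z$, and $S$ has an interior point. So $0$ is a convex combination of elements of $\mathcal N$ with positive coefficients. Any one of these elements serves as $c^*$. ∎

### B.3 A Linear Equation

**Lemma 5.** *Let $y_1,\dots,y_N\in\mathbb R^d$ be distinct, and let $c_1,\dots,c_N\in\mathbb R^d$ be not all zero. There is an integer $D_0$ such that every smooth vector field $w$ satisfying*

$$
\sum_i\langle Rc_i,w(a+Ry_i)\rangle=0\qquad(a\in\mathbb R^d,\ R\in O(d))
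$$

*is a polynomial of degree less than $D_0$.*

*Proof.* Discard the indices with $c_i=0$. We first show that for $\xi\in\mathbb C^d\setminus\{0\}$, the functions

$$
R\mapsto(Rc_i)_\alpha\, e^{\xi\cdot(R-I)y_i}, \tag{5}
$$

indexed by $i$ and $\alpha\le d$, are linearly independent on $SO(d)$.

Suppose $\sum_i(b_i\cdot Rc_i)e^{\xi\cdot Ry_i}=0$ with some $b_j\ne0$. Choose a generator $\Omega$ of a plane rotation with $\Omega^\top\xi\ne0$. Then choose $R_0\in SO(d)$ such that $b_j\cdot R_0c_j\ne0$ and $\xi\cdot\Omega R_0(y_i-y_{i'})\ne0$ for all $i\ne i'$. This is possible because each expression is a nonzero analytic function of $R_0$.

Along $R=e^{t\Omega}R_0$, the coefficients and exponents are Laurent polynomials in $\zeta=e^{\sqrt{-1}\,t}$, and the exponents have nonconstant differences. Such exponentials are linearly independent over $\mathbb C(\zeta)$: dividing a shortest relation by one of its terms and differentiating would give a shorter one. This is a contradiction.

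Now treat the components of $w(\cdot+y_i)$ as separate unknowns. Take derivatives of the equation of all orders in $R$, at $R=I$. This gives a system of differential equations with constant coefficients, whose symbol at $\xi$ is the matrix of derivatives of (5). By analyticity it has full column rank for $\xi\ne0$.

By the Nullstellensatz, the ideal generated by its maximal minors contains all monomials of some degree $D_0$. By Cramer's rule, each minor, read as a differential operator, annihilates every unknown. So all derivatives of $w$ of order $D_0$ vanish. ∎

From now on, $D_0$ is the integer associated with $(y^0,c^*)$.

### B.4 Conjugates of Rotations

Let $\rho_t$ be the rotation through angle $t$ about an affine subspace of codimension two.

**Lemma 6.** *For every $g\in G$, the flow $\varphi_t=g\rho_tg^{-1}$ is generated by a polynomial vector field of degree less than $D_0$.*

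*Proof.* Put $u_n^\pm=\varphi_{\pm1/n}-\mathrm{id}$. Conjugate the paths $\varphi_{\pm t/n}$ by the isometry $x\mapsto a+Rx$, and apply the barrier property and (4). For each normal $(y,c)$ with $y$ close enough to $y^0$, we obtain

$$
\sum_i\langle Rc_i,u_n^\pm(a+Ry_i)\rangle\le\frac1{2\tau}\sum_i|u_n^\pm(a+Ry_i)|^2. \tag{6}
$$

This holds for all $R\in O(d)$ and all $a$ in any given ball, once $n$ is large.

**(a) One normalisation suffices on all balls.** Let $m_n(r)=\max_\pm\sup_{|x|\le r}|u_n^\pm(x)|$, which tends to zero for each $r$. By Lemma 4(1), there are a normal $(y,c)$ with $c_1\ne0$, a unit vector $\xi$, and $\eta>0$ such that $\langle y_i-y_1,\xi\rangle\le-4\eta$ for all $i>1$. Put $\ell=\max_i|y_i-y_1|$.

If $|x|\ge \ell^2/(2\eta)$ and $|R\xi-x/|x||\le\eta/\ell$, expanding the square gives

$$
|x+R(y_i-y_1)|\le|x|-2\eta\qquad(i>1). \tag{7}
$$

Let $r\ge r_1:=1+\ell^2/(2\eta)$ and $r\le|x|\le r+\eta$. Put $x'=\varphi_{1/n}(x)$, so that $u_n^-(x')=-u_n^+(x)$. Consider any $R$ with $|R\xi-x/|x||<\eta/(2\ell)$. For large $n$, (7) applies at both $x$ and $x'$, and places the other points in the ball of radius $r$.

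Use (6) for $u_n^+$ with first point $x$, and for $u_n^-$ with first point $x'$. Together they give

$$
|\langle Rc_1,u_n^+(x)\rangle|\le Cm_n(r)+C|u_n^+(x)|^2 .
$$

The allowed vectors $Rc_1$ fill an open subset of a sphere, and this subset merely rotates as $x$ varies. So the same bound holds for $|u_n^+(x)|$, with a larger $C$. For large $n$ the quadratic term can be absorbed. The same holds with the signs exchanged, so $m_n(r+\eta)\le C'm_n(r)$ for large $n$.

Set $M_n=m_n(r_1)$. It is positive because the fixed set of $\varphi_{1/n}$ has empty interior. The fields $U_n=u_n^+/M_n$ are bounded on each ball. Pass to a subsequence converging weak-$*$ on each ball to a field $v$.

**(b) The limit is polynomial.** Divide (6) by $M_n$. The right side tends to zero, uniformly for bounded $a$. So if $w$ is the convolution of $v$ with a nonnegative smooth function of compact support, then

$$
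\sum_i\langle Rc_i,w(a+Ry_i)\rangle\le0
$$

for all $a,R$ and all normals near $y^0$. By continuity this holds at $y^0$ for every $c\in\mathcal N$. Lemma 4(2) gives equality for $c^*$. By Lemma 5, $w$ is a polynomial of degree less than $D_0$. Letting the mollifier shrink, we find that $v$ can be taken to be such a polynomial, and that

$$
\sum_i\langle Rc_i^*,v(a+Ry_i^0)\rangle=0 . \tag{8}
$$

**(c) The convergence is locally uniform.** Put $E_n=U_n-v$, and fix $\theta>0$ and a large ball. Choose a normal $(y,c)$ sufficiently close to $(y^0,c^*)$. By (6) and (8), for large $n$, all $R$, and all $a$ in the ball,

$$
\sum_i\langle Rc_i,E_n(a+Ry_i)\rangle\le\theta .
$$

Choose $j$ with $|c_j|\ge N^{-1/2}$, and set $a=x-Ry_j$. For a unit vector $e$, multiply by $1+\langle Rc_j,e\rangle/|c_j|\ge0$ and integrate over $O(d)$. This gives

$$
\frac{|c_j|}d\langle e,E_n(x)\rangle\le\theta+\int\langle b_e(z),E_n(x+z)\rangle\,d\sigma(z). \tag{9}
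$$

Here $\sigma$ is the sum of the uniform probability measures on the centred spheres of radii $|y_i-y_j|$, $i\ne j$, and $b_e$ is a vector function with $|b_e|\le2$. Below, $C$ depends only on $d$ and $N$, and each use of (9) shrinks the ball by a bounded amount.

Since $d\ge2$, the Fourier transform of $\sigma$ vanishes at infinity, and hence so does that of $b_e\sigma$. The fields $E_n$ are locally bounded and weakly null. After cutting them off outside the ball, Plancherel's theorem shows that the integral in (9) tends to zero in $L^2$. Taking for $e$ the signed coordinate vectors, we find that

$$
(|E_n|-C\theta)_+\to0\quad\text{in measure}. \tag{10}
$$

Inequality (9) also gives $|E_n|\le C\theta+C\,\sigma*|E_n|$ at every point. Applying this twice yields

$$
|E_n|\le C\theta+C\,\sigma*\sigma*|E_n| .
$$

The measure $\sigma*\sigma$ is absolutely continuous, again because $d\ge2$. So (10) and boundedness imply $\limsup_n\sup|E_n|\le C\theta$ on the smaller ball. Since $\theta$ and the ball were arbitrary, $U_n\to v$ locally uniformly. It follows that $u_n^-/M_n\to-v$, and the definition of $M_n$ shows that $v\ne0$.

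**(d) Identification of the flow.** We now have $\varphi_{1/n}=\mathrm{id}+M_n(v+o(1))$ locally uniformly. Let $\Psi_s$ be the local flow of $v$. By convergence of Euler's method, $\varphi_{k_n/n}(x)\to\Psi_s(x)$ whenever $k_nM_n\to s$, with $s\ge0$ small enough for the given $x$.

If $nM_n\to\infty$, then $k_n=\lfloor s/M_n\rfloor$ has $k_n/n\to0$. This forces $\Psi_s(x)=x$, contradicting $v\ne0$. So along a further subsequence, $nM_n\to\lambda<\infty$. Taking $k_n=\lfloor tn\rfloor$ gives $\varphi_t(x)=\Psi_{\lambda t}(x)$ for small $t\ge0$. By the group property, $\varphi_t$ is the flow of $\lambda v$. ∎

### B.5 Conclusion of the Proof

Let $V$ be the span of the generators in Lemma 6, over all $g\in G$ and all rotation flows $\rho_t$. It is finite-dimensional. Conjugation by an element of $G$ permutes the flows $g\rho_tg^{-1}$. So $V$ is invariant under isometries and under these flows themselves, which we now know to be smooth. Differentiating shows that $V$ is a Lie algebra.

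A theorem of Palais [20, Chapter IV] states that if a finite-dimensional Lie algebra of smooth vector fields is generated by complete fields, then all its elements are complete. This applies to $V$.

Take $v\in V$ and a line $a+\mathbb Re$, with $|e|=1$. Average $v$ with its image under the isometry that fixes this line and negates its orthogonal directions. The result is a complete field tangent to the line, with velocity $\langle v(a+te),e\rangle$ there. A complete polynomial field on a line has degree at most one. Hence

$$
\partial_e^2\langle v(x),e\rangle=0\qquad\text{for all }x,e. \tag{11}
$$

Let $q(x)=Q(x,\dots,x)$ be a homogeneous part of $v$ of degree $k\ge2$, with $Q$ symmetric and multilinear. Equation (11) holds for $q$, and setting $x=e$ gives $\langle q(e),e\rangle=0$. Differentiating this in $e$ gives

$$
\langle q(e),x\rangle+k\langle Q(x,e,\dots,e),e\rangle=0 .
$$

If $k\ge3$, polarising (11) in $x$ shows that the second term vanishes, so $q=0$. Thus all fields in $V$ have degree at most two.

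Their quadratic parts form an $O(d)$-invariant space $W$ of fields tangent to the unit sphere. These fields commute, since the bracket of two of them is the cubic part of an element of $V$.

Suppose $W\ne0$. By $O(d)$-invariance its values span every tangent space of the sphere, so its flows act transitively on the sphere. Choose $q_1,\dots,q_{d-1}\in W$ independent at one point. The flows of $W$ preserve each $q_i$, so the $q_i$ are independent at every point. But $\det(x,q_1(x),\dots,q_{d-1}(x))$ is an odd continuous function on a connected sphere, and must vanish somewhere. Hence $W=0$, and every $g\rho_tg^{-1}$ is affine.

Finally, take $g\in G$ and distinct points $p,p'$ with midpoint $o$. For a two-dimensional linear subspace $\Pi$ containing $p-p'$, let $\rho_\pi$ be the half-turn about $o+\Pi^\perp$. The affine map $g\rho_\pi g^{-1}$ exchanges $gp$ and $gp'$, so it fixes their midpoint $o'$. Therefore $g^{-1}o'\in o+\Pi^\perp$ for every such $\Pi$, which forces $g^{-1}o'=o$. Thus $g$ is continuous and preserves midpoints, so it is affine. ∎
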